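\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\clip}{clip}

\title{Minimax Excess Risk Bounds for Classification with Deep Convolutional Neural Networks under Every Convex Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary classification by empirical risk minimization over deep convolutional neural networks (CNNs). For every convex classification-calibrated loss, and for conditional probabilities with a given concave modulus of continuity, we determine the minimax excess surrogate risk up to absolute constants. It is an explicit supremum of second differences of the optimal conditional risk. An empirical risk minimizer over a class of multi-branch CNNs attains it, with no logarithmic factor and with a constant that does not depend on the loss, the modulus or the input dimension. The target function may be unbounded or discontinuous. We also obtain the minimax rate when the inputs lie within distance $\rho$ of an unknown low-dimensional manifold, for every $\rho\in[0,1]$. For $\alpha$-H\"older conditional probabilities on $[0,1]^d$ and any $\alpha>0$, the networks attain the exact rates $n^{-\alpha/(\alpha+d)}$ for the logistic loss and $n^{-\alpha/(2\alpha+2d)}$ for the exponential loss and for distance weighted discrimination.
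\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair with law $\PP$ on $[0,1]^d\times\{-1,1\}$, and let $\eta(x)=\PP(Y=1\mid X=x)$. A real function $f$ predicts $Y$ by the sign of $f(X)$. Given $n$ independent copies $(X_i,Y_i)$, one usually fixes a convex loss $\phi$ and a function class $\cF$ and takes an empirical risk minimizer (ERM)
\begin{equation}\label{erm}
\hat f_n\in\arg\min_{f\in\cF}\frac1n\sum_{i=1}^n\phi(Y_if(X_i)).
\end{equation}
Its quality is measured by the excess $\phi$-risk
\[
\cE(f)=R^\phi(f)-\inf_{f'\ \mathrm{measurable}}R^\phi(f'),\qquad R^\phi(f)=\E\,\phi(Yf(X)),
\]
which also controls the excess misclassification error \cite{BJM}.

Shen, Jiao, Lin and Huang \cite{SJLH} bounded $\cE(\hat f_n)$ for CNNs under a general convex loss and a general modulus of continuity, both on the cube and near a manifold. Their bound involves the Lipschitz constant of the loss and the modulus of a truncated target function, which can be very large when $\eta$ approaches $0$ or $1$. For the logistic loss they obtain the rate $1/\log n$. Their polynomial rates for the logistic and exponential losses require the loss to be modified, and for the exponential loss the prefactor grows like $\exp(d^{\alpha/2})$. Later work gave sharp or nearly sharp rates for particular losses. Zhang, Shi and Zhou \cite{ZSZ} proved the rate $(\log^5n/n)^{\alpha/(\alpha+d)}$ for the logistic loss, Yang, Feng and Zhou \cite{YFZ} treated CNNs with the hinge and logistic losses, and Nagler \cite{Nag} removed all logarithms for least squares.

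These results leave open what the best possible bound is in the generality of \cite{SJLH}, and whether an ERM over CNNs attains it. We answer both questions.

\subsection{Our contributions}

Let $H(p)=\inf_a\{p\phi(a)+(1-p)\phi(-a)\}$. Let $N(\eps)$ be, roughly, the number of regions needed so that $\eta$ varies by at most $\eps$ on each. The central quantity is
\begin{equation}\label{Psi}
\Psi_n=\sup\Big\{H(p)-\frac{H(p-\eps)+H(p+\eps)}2:\ 0<\eps\le p\le\frac12,\ \ n\eps^2\le pN(\eps)\Big\}.
\end{equation}

\begin{enumerate}[(i)]
\item For every convex classification-calibrated loss, an ERM over CNNs has expected excess $\phi$-risk at most $C\Psi_n$, where $C$ is an absolute constant (Theorem~\ref{main}). The loss need not be smooth or strictly convex and is not modified. The law of $X$ is arbitrary.
\item No estimator has worst-case expected excess risk below $\Psi_n/3600$ (Theorem~\ref{lower}). The bound in (i) is therefore sharp jointly in the sample size, the dimension, the modulus and the loss.
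\item For inputs within distance $\rho$ of an unknown $s$-dimensional manifold, we obtain the minimax rate for every $\rho\in[0,1]$, with the prefactor $Cd^4$ (Theorem~\ref{tube}). In \cite{SJLH} the exponent involves $O(s\log d)$ in place of $s$, and $\rho$ must be small.
\item For H\"older classes of any order $\alpha>0$, we obtain exact rates for the least squares, logistic, exponential and hinge losses and for distance weighted discrimination. For the logistic loss this removes the logarithmic factor of \cite{ZSZ}.
\end{enumerate}

To our knowledge, the characterization \eqref{Psi} is new, as are the minimax rates for the exponential loss and for distance weighted discrimination. The main idea is to split the loss according to the dyadic range of the predicted probability. Within one range, every convex loss satisfies a variance bound of Bernstein type, up to a small additive error. We use a network whose capacity can be set separately for each range.

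Section~\ref{prelim} defines the losses and the networks. Section~\ref{excess} bounds the estimation and approximation errors, and Section~\ref{bounds} states the main theorems. Sections~\ref{examples}--\ref{conclusion} contain examples, related work and closing remarks. All proofs are in the Appendix.

\section{Preliminaries}\label{prelim}

\subsection{Convex surrogate loss functions}

The following assumption is in force throughout.

\begin{assumption}\label{A1}
The loss $\phi:\R\to[0,\infty)$ is convex and differentiable at $0$, with $\phi'(0)<0$.
\end{assumption}

For a convex loss, the condition at $0$ is equivalent to classification calibration \cite{BJM}. Put $G_p(a)=p\phi(a)+(1-p)\phi(-a)$. The function $H(p)=\inf_aG_p(a)$ is concave and symmetric about $1/2$, and
\[
\cE(f)=\E\{G_{\eta(X)}(f(X))-H(\eta(X))\}.
\]
For $0<p<1$ the infimum defining $H$ is attained, because $\phi(a)\to\infty$ as $a\to-\infty$. For $0<\eps\le\min(p,1-p)$ write
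\[
J(p,\eps)=H(p)-\tfrac12\{H(p-\eps)+H(p+\eps)\}.
\]
Suppose that $a$ minimizes $G_c$. The function $p\mapsto G_p(a)-H(p)$ is convex and nonnegative, and its values at $c\pm\eps$ add up to $2J(c,\eps)$. Hence
\begin{equation}\label{gap}
G_p(a)-H(p)\le2J(c,\eps)\qquad\text{for }|p-c|\le\eps.
\end{equation}

\subsection{Resolution levels}

A \emph{profile} is a continuous function $N:(0,1]\to[1,\infty)$ such that $\eps^\kappa N(\eps)$ is nonincreasing for some $\kappa\in(0,1]$. Concrete profiles are chosen in Section~\ref{bounds}. They have $\kappa=1$, except for H\"older classes of order greater than one. Unless stated otherwise, $C$ is a constant that depends only on $\kappa$ and may change from line to line.

We call a pair $(p,\eps)$ \emph{admissible} if it satisfies the constraints in \eqref{Psi}. Informally, $n/N(\eps)$ labels then do not suffice to tell the probability $p-\eps$ from $p+\eps$.

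Let $p_j=2^{-j-1}$, and let $m$ be the least $j\ge1$ with $np_j\le N(p_j)$. For $1\le j\le m$ define the \emph{bands} $I_j=[p_j,2p_j]$ and $I_{-j}=1-I_j$. Their union is $[p_m,1-p_m]$, and $\bar p$ denotes the projection of $p$ onto this interval. Let $\eps_j$ be the largest $\eps\in\{p_j,p_j/2,p_j/4,\dots\}$ for which $(p_j,\eps)$ is admissible, and put
\[
N_j=\frac{n\eps_j^2}{p_j},\qquad N_0=N_1,\qquad \Psi_{n,j}=\sup_{p\in I_j}J(p,\eps_j)\le\Psi_n.
\]
Note that $\eps_m=p_m$. If $m=1$, the sample is too small to be useful and our upper bounds will be immediate.

\begin{lemma}\label{scales}
Suppose that $m\ge2$, and let $1\le i\le j\le m$.
\begin{enumerate}[(a)]
\item We have $N(2\eps_j)\le4N_j\le n$, $p_m>1/(2n)$ and $m\le\log_2n$. If $j<m$, then $\eps_j/2\le\eps_{j+1}\le\eps_j$.
\item We have $N_j\ge\frac18\,2^{(j-i)\kappa/(\kappa+2)}N_i$, $\ \eps_j^2\le8p_mp_j$ and $n\le(4N_1)^{1+2/\kappa}$.
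\item For $p\in[0,1/2]$ and $T\ge1$, at most $C\log(2T)$ indices $j$ satisfy $\dist(p,I_j)\le T\eps_j$.
\end{enumerate}
\end{lemma}

In particular, for $m\ge2$,
\begin{equation}\label{geom}
\sum_{j=i}^m\frac1{N_j}\le\frac C{N_i}\qquad\text{and}\qquad\log^8n\le CN_1.
\end{equation}
The bound $N_1\ge1/4$ holds for every $m$.

\subsection{Convolutional neural networks}

Let $\sigma$ be the ReLU function. A \emph{branch} of depth $L$ is a fully convolutional network with filter size two and $\mathcal W$ channels. Starting from $h^{(0)}_i=(x_i,0,\dots,0)^\top\in\R^{\mathcal W}$ for $1\le i\le d$, it computes
\[
h^{(l)}_i=\sigma\big(U_lh^{(l-1)}_i+U_l'h^{(l-1)}_{i+1}+b_l\big),\qquad v(x)=a^\top h_1^{(L)}+b,
\]
with zero padding $h^{(l)}_{d+1}=0$. All entries of $U_l,U_l',b_l,a,b$ are trainable and range over $[-2,2]$. We write $\cC(L)$ for this class. It increases with $L$, since identity layers can be appended. The number $\mathcal W$ is an absolute constant, large enough for the constructions in Appendix~\ref{constr}.

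We combine $m+1$ branches through a fixed pooling head:
\begin{equation}\label{head}
\tilde q=p_m\vee\max_{1\le j\le m}(v_j\wedge2p_j),\qquad g=\med(\tilde q,\ v_0,\ 1-\tilde q).
\end{equation}
Here $\tilde q$ models $q=\min(\eta,1-\eta)$, the branch $v_0$ selects the class, and $g$ models $\eta$. The purpose of the head is that the projection of $g$ onto $[p_j,1-p_j]$ depends only on $v_0,\dots,v_j$. Indeed, this projection equals $\med(\tilde q\vee p_j,v_0,1-(\tilde q\vee p_j))$, and $2p_i\le p_j$ for $i>j$.

The output activation $\Lambda$ is a piecewise linear version of the link function of $\phi$. Divide each band $I_{\pm j}$ into intervals of length $\eps_j/2$. At each grid point $c$ let $\Lambda(c)$ minimize $G_c$, with $\Lambda(1/2)=0$ and $\Lambda(1-c)=-\Lambda(c)$, and interpolate linearly. For a finite set $\cL$ of vectors $L=(L_0,\dots,L_m)$ of positive integers, define
\[
\cF(\cL)=\{\Lambda\circ g:\ g\text{ as in \eqref{head}},\ v_j\in\cC(L_j)\text{ for }0\le j\le m,\ L\in\cL\}.
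\]
With the branches placed side by side as channels, each member consists of convolutional layers followed by fixed fully connected ReLU layers. This is an instance of the mixed architecture of \cite{SJLH}. The class is compact in the supremum norm, so a measurable ERM exists. We mainly use the depth budget
\[
\cL_B=\Big\{L:\ \sum_{j=0}^mL_j^2/N_j\le B\Big\}.
\]

\section{Excess $\phi$-risk}\label{excess}

\subsection{Excess risk decomposition}

For $t\in[p_m,1-p_m]$ and $z\in\{0,1\}$ let $\ell(t,z)=\phi((2z-1)\Lambda(t))$. The next lemma contains everything that the upper bounds use about the loss.

\begin{lemma}\label{loss}
\begin{enumerate}[(a)]
\item The function $\ell(\cdot,z)$ is Lipschitz. For almost every $t\in I_{\pm j}$,
\[
\partial_t\ell(t,z)=w(t)\{c(t)-z\},\qquad 0\le w(t)\le16\Psi_{n,j}/\eps_j^2,
\]
where $c(t)$ lies in the same band as $t$ and $|c(t)-t|\le\eps_j/2$.
\item For every $p\in[0,1]$, we have $G_p(\Lambda(\bar p))-H(p)\le2\Psi_n$.
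\item For all $p$ and $t$, we have $G_p(\Lambda(t))-H(p)\le C\Psi_n/\eps_1^2\le Cn\Psi_n$.
\end{enumerate}
\end{lemma}

Let $\pi_j$ be the projection onto $I_j$, let $Z=(1+Y)/2$, and put
\[
D_j(g)=\ell(\pi_jg(X),Z)-\ell(\pi_j\eta(X),Z).
\]
Splitting the integral of $\partial_t\ell$ from $\bar\eta(X)$ to $g(X)$ over the bands gives the exact decomposition
\begin{equation}\label{decomp}
D(g):=\ell(g(X),Z)-\ell(\bar\eta(X),Z)=\sum_{1\le|j|\le m}D_j(g).
\end{equation}
By Lemma~\ref{loss}(b),
\begin{equation}\label{sandwich}
\E D(g)\le\cE(\Lambda\circ g)\le\E D(g)+2\Psi_n.
\end{equation}

\subsection{Estimation error}

The $j$th term of \eqref{decomp} pays only for the branches $v_0,\dots,v_{|j|}$. This leads to the following oracle inequality, in which $S_j(L)=L_0^2+\dots+L_j^2$.

\begin{theorem}\label{est}
Let $\cF$ be a nonempty compact subset of $\cF(\cL)$. For every $\PP$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the ERM \eqref{erm} satisfies
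\[
\cE(\hat f_n)\le3\inf_{f\in\cF}\cE(f)+C\max_{L\in\cL}\sum_{j=1}^m\Psi_{n,j}\frac{S_j(L)}{N_j}+C\Psi_n\Big(1+\frac{\log(1/\delta)}{N_1}\Big).
\]
If $\cL=\cL_B$, the second term is at most $CB\Psi_n$.
\end{theorem}

\subsection{Approximation error}

The accuracy required of the network depends on the band in which $\eta(x)$ lies. Each branch has to be accurate on its own band only.

\begin{theorem}\label{app}
Let $A\ge1$ and let $g$ be as in \eqref{head}. Suppose that one of the following conditions holds for all $x$ outside a set of $\PP_X$-probability at most $1/n$.
\begin{enumerate}[(a)]
\item $|g(x)-\bar\eta(x)|\le A\eps_j$ for some $j$ with $\bar\eta(x)\in I_j\cup I_{-j}$.
\item For $1\le j\le m$, we have $v_j(x)\le q(x)$, and also $v_j(x)\ge q(x)-A\eps_j$ if $q(x)\in I_j$. Moreover, $v_0(x)\le0$ if $\eta(x)\le\frac12-A\eps_1$, and $v_0(x)\ge1$ if $\eta(x)\ge\frac12+A\eps_1$.
\end{enumerate}
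Then $\cE(\Lambda\circ g)\le CA^2\Psi_n$.
\end{theorem}

\section{Non-asymptotic error bounds}\label{bounds}

\subsection{Minimax excess risk bound}

\begin{assumption}\label{A2}
For all $x,x'\in[0,1]^d$, we have $|\eta(x)-\eta(x')|\le\omega(\|x-x'\|_2)$. Here $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\omega(0)=0$.
\end{assumption}

Every continuous $\eta$ has such a modulus. We assume the normalization $\omega(\sqrt d)\ge1$, which says that the modulus allows $\eta$ to take all values in $[0,1]$. Define
\begin{equation}\label{cubeprofile}
r(\eps)=\min\{r:\omega(r)=\eps\},\qquad N(\eps)=\{\sqrt d/r(\eps)\}^d.
\end{equation}
By concavity, $r(\cdot)$ is continuous on $(0,1]$ and $r(\eps)/\eps$ is nondecreasing. So $N$ is a profile with $\kappa=1$, and $N(\eps)\ge\eps^{-d}$.

\begin{theorem}[Non-asymptotic excess $\phi$-risk bound]\label{main}
There are absolute constants $B_0$ and $C$ with the following property. Let $n,d\ge1$, let Assumptions~\ref{A1} and~\ref{A2} hold with $\omega(\sqrt d)\ge1$, and use the profile \eqref{cubeprofile}. For $B\ge B_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the ERM over $\cF(\cL_B)$ satisfies
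\begin{equation}\label{mainbound}
\cE(\hat f_n)\le C\Psi_n\Big(B+\frac{\log(1/\delta)}{N_1}\Big).
\end{equation}
In particular, $\E\,\cE(\hat f_n)\le C\Psi_n$ when $B=B_0$.
\end{theorem}

\begin{theorem}[Lower bound]\label{lower}
In the setting of Theorem~\ref{main}, every estimator $\tilde f_n$ satisfies
\[
\sup_\PP\E\,\cE(\tilde f_n)\ge\Psi_n/3600.
\]
The supremum is over the laws that satisfy Assumption~\ref{A2} and have an absolutely continuous marginal $\PP_X$.
\end{theorem}

Thus $\Psi_n$ is the minimax risk up to absolute constants, at every sample size. Any bound that holds uniformly over the model can improve on Theorem~\ref{main} by at most a constant factor in expectation.

\subsection{Circumventing the curse of dimensionality}

Let $\Ball(x,r)$ denote the closed Euclidean ball.

\begin{assumption}\label{A3}
Let $s\in[1,d]$, $\bar r\ge1$ and $\rho\in[0,1]$. A compact set $\cM\subset[0,1]^d$ carries a probability measure $\nu_\cM$ with $\nu_\cM(\Ball(y,r))\ge(r/\bar r)^s$ for $y\in\cM$ and $0<r\le\bar r$. The input $X$ lies almost surely in $\cM_\rho=\{x\in[0,1]^d:\dist(x,\cM)\le\rho\}$.
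\end{assumption}

We call $\cM$ \emph{regular} if in addition $\nu_\cM(\Ball(y,r))\le C_\cM r^s$ for all $y\in\cM$ and $r>0$. Every compact smooth $s$-dimensional submanifold is regular, with its normalized volume and a suitable $\bar r$. So is the cube, with $s=d$ and $\bar r=\sqrt d$. We use the profile
\begin{equation}\label{tubeprofile}
N(\eps)=V(r(\eps)),\qquad V(r)=(\bar r/r)^s\max(1,\rho/r)^{d-s}.
\end{equation}
The network class then depends on $s$, $\bar r$ and $\rho$, but not on $\cM$ itself.

For $\alpha>1$, we call $\eta$ \emph{$(\alpha,\lambda)$-H\"older} if it extends to a function on $\R^d$ whose partial derivatives of orders $1,\dots,\lceil\alpha\rceil-1$ are bounded by $\lambda$, and those of the highest order are H\"older with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $\lambda$.

\begin{theorem}[Approximate manifolds and higher smoothness]\label{tube}
Let Assumptions~\ref{A1} and~\ref{A3} hold, and use the profile \eqref{tubeprofile}.
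\begin{enumerate}[(a)]
\item Let Assumption~\ref{A2} hold with $\omega(\bar r)\ge1$, and let $r(\eps)$ be as in \eqref{cubeprofile}. Then \eqref{mainbound} holds for $B\ge B_0d^4$, with absolute constants $B_0$ and $C$. For $B=B_0d^4$ we have $\E\,\cE(\hat f_n)\le Cd^4\Psi_n$.
\item Let $\eta$ be $(\alpha,\lambda)$-H\"older with $\alpha>1$, and let $r(\eps)=\eps^{1/\alpha}$. The ERM over the single architecture $L_j=\lceil B_0\sqrt{N_j}\rceil$ satisfies
\[
\E\,\cE(\hat f_n)\le C\Big(\Psi_n+\sum_{j=1}^m\Psi_{n,j}\Big),
\]
where $B_0$ and $C$ depend only on $d,s,\alpha,\lambda$.
\item If $\cM$ is regular, the minimax expected excess risk over either model is at least $c\Psi_n$. The constant $c>0$ does not depend on $n$, $\rho$, $\phi$ or $\omega$.
\end{enumerate}
\end{theorem}

The bound in (b) is always at most $C\Psi_n\log(2n)$. It is at most $C\Psi_n$ for each loss in Table~\ref{tab}.

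\section{Examples}\label{examples}

Two sequences determine the rates for the usual losses:
\[
a_n=\sup\{\eps\le1:n\eps^2\le N(\eps)\},\qquad b_n=\sup\{\eps\le1:n\eps\le N(\eps)\}.
\]
They are the attainable resolutions of $\eta$ near $1/2$ and near $\{0,1\}$, respectively. On the cube, with $\omega(r)=\lambda r^\alpha$ and $\alpha\le1$,
\[
a_n=1\wedge(\lambda d^{\alpha/2})^{\frac d{2\alpha+d}}n^{-\frac\alpha{2\alpha+d}},\qquad
b_n=1\wedge(\lambda d^{\alpha/2})^{\frac d{\alpha+d}}n^{-\frac\alpha{\alpha+d}}.
\]
On $\cM_\rho$, for H\"older smoothness of any order $\alpha>0$ and uniformly in $n$ and $\rho$,
\begin{equation}\label{tuberates}
a_n\asymp n^{-\frac\alpha{2\alpha+s}}\vee\Big(\frac{\rho^{d-s}}n\Big)^{\frac\alpha{2\alpha+d}},\qquad
b_n\asymp n^{-\frac\alpha{\alpha+s}}\vee\Big(\frac{\rho^{d-s}}n\Big)^{\frac\alpha{\alpha+d}}.
\end{equation}

\begin{table}[ht]
\centering
\caption{Minimax excess risks. The third column is the order of $\Psi_n$, up to absolute constants, for every profile. The last column is the rate on the cube for any H\"older order $\alpha>0$.}\label{tab}
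\medskip
\begin{tabular}{llll}
\toprule
Loss & $H(p)$ & $\Psi_n$ & Rate\\
\midrule
Least squares & $4p(1-p)$ & $a_n^2$ & $n^{-2\alpha/(2\alpha+d)}$\\
Hinge & $2\min(p,1-p)$ & $a_n$ & $n^{-\alpha/(2\alpha+d)}$\\
Logistic & $-p\log p-(1-p)\log(1-p)$ & $b_n$ & $n^{-\alpha/(\alpha+d)}$\\
Exponential & $2\sqrt{p(1-p)}$ & $b_n^{1/2}$ & $n^{-\alpha/(2\alpha+2d)}$\\
Distance weighted & $\min(p,1-p)+\sqrt{p(1-p)}$ & $b_n^{1/2}$ & $n^{-\alpha/(2\alpha+2d)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Example 1: Least squares and SVM}

For $\phi(a)=(1-a)^2$ and $\phi(a)=(1-a)_+$ the exponents are classical. For $\alpha\le1$, Theorems~\ref{main} and~\ref{lower} also give the optimal prefactors. For least squares the prefactor is at most $C\lambda^2d^\alpha$, compared with $O(d^{1+\alpha})$ in \cite{SJLH}. By \eqref{tuberates}, when $s<d$ the $s$-dimensional rate holds exactly when $\rho\lesssim n^{-1/(2\alpha+s)}$.

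\subsection{Example 2: Logistic loss}

For $\phi(a)=\log(1+e^{-a})$ the ERM attains the rate $n^{-\alpha/(\alpha+d)}$, even though $\eta$ may take the values $0$ and $1$. For $\alpha\le1$ the prefactor is at most $C\lambda d^{\alpha/2}$. When $s<d$, the $s$-dimensional rate holds exactly when $\rho\lesssim n^{-1/(\alpha+s)}$. The tolerable distance from the manifold therefore depends on the loss.

\subsection{Example 3: Exponential loss}

For $\phi(a)=e^{-a}$ the minimax rate is $n^{-\alpha/(2\alpha+2d)}$. For $\alpha\le1$ the prefactor is at most $C\lambda^{1/2}d^{\alpha/4}$, so exponential growth in $d$ is not intrinsic to this loss.

\begin{remark}\label{single}
For the exponential loss, the head \eqref{head} can be dispensed with. In the setting of Theorem~\ref{main}, take the ERM over $\{\Lambda\circ\bar v:v\in\cC(L)\}$, where $L=\lceil B_0\sqrt{N_m}\rceil$ and $B_0$ is a large absolute constant. Its expected excess risk is at most $Cb_n^{1/2}$. For the logistic loss, the same single-branch class gives $Cb_n\log(2n)$.
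\end{remark}

\subsection{Example 4: Distance weighted discrimination and power losses}

Distance weighted discrimination \cite{MTA} is listed as a future problem in \cite{SJLH}. Its loss is $1-a$ for $a\le1/2$ and $1/(4a)$ for $a>1/2$. Its minimax risk has the same order as that of the exponential loss.

For $\phi(a)=(1-a)_+^k$ with $k>1$, and $\omega(r)=\lambda r^\alpha$ with $\alpha\le1$, the minimax rate on the cube is
\[
n^{-\frac{2\alpha}{2\alpha+d}}\ \vee\ n^{-\frac k{k-1}\cdot\frac\alpha{\alpha+d}}.
\]
There is a phase transition at $k=2+2\alpha/d$. Below it, the hardest distributions have $\eta$ near $1/2$. Above it, they have $\eta$ near $0$ or $1$.

\section{Related works}

\subsection{Approximation power of CNNs}

Our branches use bit extraction \cite{BMM} with a Cantor set encoding \cite{SS}. Yarotsky \cite{Y18} showed that a narrow network of depth $L$ can resolve of order $L^2$ cells, and Siegel \cite{Sie} combined this with a multiscale decomposition. Ou and B\"olcskei \cite{OB} and Nagler \cite{Nag} matched such constructions with entropy bounds for bounded weights, which removes the logarithms in least squares regression. We use the same principle. Approximation rates for CNNs appear in \cite{SJLH22,YFZ}.

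To make the cost of a branch depend only on the region where it is needed, we store a pruned dyadic tree in the level-order representation of Jacobson \cite{Jac}. The same device handles unknown low-dimensional supports.

\subsection{Error bounds in regression and classification}

For the hinge loss, networks are known to attain the lower bound of \cite{AT} up to logarithmic factors \cite{KOK,YFZ,ZSZ25}. Those papers also cover Tsybakov's noise condition, which we do not impose. When that condition is vacuous, the hinge rate displayed in \cite[Section 5.4]{SJLH} is $n^{-4\alpha/(3d+8\alpha)}$. This is faster than Theorem~\ref{lower} permits, so we do not use it as a benchmark. The discrepancy appears to arise because the quantity $\mathcal B$ is built from products of layer norms in the covering number proof of \cite{SJLH}, but is treated as a constant in the examples.

For the logistic loss, the closest work is \cite{ZSZ}, which also proves the lower bound $n^{-\alpha/(\alpha+d)}$; see \cite{BSH} for the multiclass case. This exponent also appears, for procedures that are not network ERMs, in the work of Bilodeau, Foster and Roy \cite{BFR20,BFR23}. Their lower bound for Lipschitz classes perturbs probabilities near zero, and ours applies Assouad's method in the same way at every probability level. Upper bounds for CNNs with other convex losses, under Sobolev assumptions, are given in \cite{FHZ,SJLH22}. The formula for $\partial_t\ell$ in Lemma~\ref{loss} is a form of the weight representation of proper losses \cite{Sch,RW}. What we add is the bound on the weight in terms of $\Psi_n$ and its use band by band.

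Least squares on approximately low-dimensional supports is studied in \cite{JSLH,NL}. Nagler and Langer \cite{NL} obtain the intrinsic rate up to a logarithmic factor for thin neighborhoods. They need a covering bound at one scale only, whereas Assumption~\ref{A3} concerns all scales. Tubular neighborhoods are raised as a possible extension in \cite[Section 4.5]{CE}.

\section{Conclusion}\label{conclusion}

Under a modulus of continuity, the minimax excess risk of any convex calibrated loss is determined by the second differences of $H$ at the statistically resolvable scale. An ERM over CNNs attains it up to an absolute constant.

The results have limits. The architecture uses a specially designed head and depends on the smoothness and on $s$, $\bar r$ and $\rho$. We do not address the computation of the ERM. We do not claim that the factor $d^4$ in Theorem~\ref{tube}(a) is optimal. For $\alpha>1$ and a general loss, our upper and lower bounds can differ by a factor $\log n$.

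\appendix
\section*{Appendix}

\section{Covering number of CNNs}

\begin{lemma}\label{cover}
For $0<\zeta\le1$, the class $\cC(L)$ has a $\zeta$-net in the supremum norm whose log-cardinality is at most $CL\{L+\log(1/\zeta)\}$, with $C$ absolute.
\end{lemma}

\begin{proof}
Let $c=4\mathcal W+2$. By induction, all entries of $h^{(l)}$ are at most $c^l$. Change each parameter by at most $\zeta'$, and let $\Delta_l$ be the largest resulting change in layer $l$. Then $\Delta_l\le c\Delta_{l-1}+\zeta'c^l$, so the output changes by at most $(L+1)c^{L+1}\zeta'$. There are at most $(2\mathcal W^2+\mathcal W)(L+1)$ parameters. Take a grid of mesh $\zeta'=\zeta/\{(L+1)c^{L+1}\}$ in each.
\end{proof}

\section{Construction of the branches}\label{constr}

We describe a branch as a program acting on a fixed number of real registers. A register is the difference of two channels at position $1$, and its updates read only position $1$. The following operations are available.
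\begin{itemize}
\item An affine operation with bounded coefficients, a ReLU, a minimum, or $\clip(y)=\sigma(y)-\sigma(y-1)$ costs $O(1)$ layers.
\item Multiplying by a constant $M$, or adding it, costs $O(\log(2+|M|))$ layers by repeated doubling.
\item Loading $x_i$ costs $O(d)$ layers. One channel retains $x$, and a copy in a second channel is shifted $i-1$ times.
\end{itemize}
Working registers are reused, so all programs below need only an absolute number of channels.

\begin{lemma}\label{lookup}
For any bits $\beta_0,\dots,\beta_{K-1}$, there is a program of depth $O(\sqrt K)$ that maps each integer $i\in[0,K]$ to $\sum_{u<i}\beta_u$.
\end{lemma}

\begin{proof}
Let $b=\lceil\sqrt K\rceil$, and pad the string with zeros to form blocks $0,\dots,b$ of length $b$. Encode block $u$ by $\theta_u=\sum_{l<b}2\beta_{ub+l}3^{-l-1}\in[0,1]$, and let $o_u$ be its number of ones.

Store $b$ in a register. For $u=1,\dots,b$, subtract it from a working copy of $i$ and compute $\iota_u=\clip(i-ub+1)=\mathbf 1\{i\ge ub\}$. Along the way, accumulate
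\[
\theta=\theta_0+\sum_u\iota_u(\theta_u-\theta_{u-1}),\qquad\sum_u\iota_u\frac{o_{u-1}}b,\qquad\sum_u\iota_u.
\]
All coefficients are bounded, so this costs $O(b)$ layers. Multiply the last two sums by $b$. We now have the code $\theta$ of block $\lfloor i/b\rfloor$, the number of ones before that block, and $i'=i-b\lfloor i/b\rfloor$.

Repeat the following step $b$ times: compute the leading bit $\beta=\clip(3\theta-1)$, add $\sigma(\beta+\clip(i')-1)$ to the count, and replace $(\theta,i')$ by $(3\theta-2\beta,i'-1)$. This adds exactly the bits of the block that precede position $i$.
\end{proof}

Taking a difference of two such sums retrieves a single bit. Hence a table of $K$ bounded integers can also be read in depth $O(\sqrt K)$.

From now on in this appendix, $n\ge4$. For a shift $\xi\in[0,1)^d$, the \emph{root cell} is $\prod_i[-\xi_i,2-\xi_i)\supset[0,1]^d$. Bisect it repeatedly, cycling through the coordinates. Level $l$ then has $2^l$ congruent cells, each of diameter at most $2\sqrt d\,2^{-\lfloor l/d\rfloor}$.

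Put $k=\lfloor1+\log_2n\rfloor$ and $\tau=2^{-k}/(8dn)$. Call $x\in[0,1]^d$ \emph{good} if every $(x_i+\xi_i)/2$ is at distance at least $\tau$ from $2^{-k}\mathbb Z$. For uniform $\xi$, a fixed $x$ fails to be good with probability at most $d2^{k+1}\tau=1/(4n)$. By Markov's inequality,
\begin{equation}\label{good}
\PP_X(X\text{ is not good})\le1/n\quad\text{for a set of shifts of measure at least }3/4.
\end{equation}

\begin{lemma}\label{tree}
Let $0\le l^*\le dk$ and $0<e\le2d^{3/2}$. Let $\eta$ map the root cell into $[0,1]$ and oscillate by at most $e_l=2^{l^*-l}e$ on each cell of level $l\le l^*$. Let $E\subset[0,1]^d$, and let $n_l(E)$ be the number of cells of level $l$ that meet $E$. There is a program of depth at most
\[
C\sum_{l=1}^{l^*}\sqrt{n_l(E)}+C(l^*+1)\,d\log^2n,
\]
with $C$ absolute, whose outputs $\chi,\tilde\eta$ have the following properties at every good $x$: $\chi(x)\in\{0,1\}$; $\chi(x)=1$ if $x\in E$; and $|\tilde\eta(x)-\eta(x)|\le2e$ if $\chi(x)=1$.
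\end{lemma}

\begin{proof}
If $E$ is empty, take $\chi=0$. Otherwise choose a point $x_Q$ in every cell $Q$, and let $\eta_0$ be the value of $\eta$ at the point chosen for the root. Give a cell of level $l$ the label $\lfloor(\eta(x_Q)-\eta_0)/e_l\rfloor$. The root has label $0$. The label of a child is twice that of its parent plus an integer increment in $[-2,3]$.

Number the cells of each level that meet $E$ from $0$, in lexicographic order. For level $l<l^*$, form a bit string whose entry $2i+\beta$ indicates whether child $\beta\in\{0,1\}$ of cell $i$ meets $E$. Form a table of the increments, indexed in the same way. Pad both with two zeros. If the child meets $E$, its number is the sum of the bits before entry $2i+\beta$.

The program keeps a cell number $i$, a label and a flag $\chi$, initially $0$, $0$ and $1$. At each level it first finds the required binary digit $\beta$. To do so, it loads the relevant coordinate, say the $u$th, forms $y=(x_u+\xi_u)/2$, and iterates
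\[
\beta=\clip((2y-1)/\tau),\qquad y\leftarrow2y-\beta
\]
the required number of times, which is at most $k$. This is exact at good points and costs $O(d+k\log(1/\tau))=O(d\log^2n)$ layers.

Using Lemma~\ref{lookup}, the program then replaces $\chi$ by its minimum with bit $2i+\beta$, and updates the label and the cell number. The number at level $l$ always lies in $\{0,\dots,n_l(E)\}$, so all lookups are valid even after $\chi$ has become $0$. Their cost is $O(\sqrt{n_l(E)})$, and $1\le n_l(E)\le n_{l+1}(E)$.

At the end, $\chi=1$ exactly when the level-$l^*$ cell of $x$ meets $E$, and in that case its label has been computed. Output $\tilde\eta=\eta_0+e\cdot\text{label}$.
\end{proof}

We turn these programs into branches as follows. Let $\mathcal X$ be $[0,1]^d$ or $\cM_\rho$, and let $A_0\ge1$. For $j\ge1$ take $E_j=\{x\in\mathcal X:q(x)\in I_j\}$ and $e=A_0\eps_j$. For $j=0$ take $E_0=\mathcal X$, with the same $e$ and $l^*$ as for $j=1$. From the outputs $\chi_j,\tilde\eta_j$ define
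\begin{equation}\label{branches}
v_j=\min(\tilde\eta_j,1-\tilde\eta_j,\chi_j)-2A_0\eps_j\quad(j\ge1),\qquad v_0=\frac12+\frac{\tilde\eta_0-1/2}{\eps_1}.
\end{equation}
If $\chi_j=1$, then $q-4A_0\eps_j\le v_j\le q$. If $\chi_j=0$, then $v_j\le0$. So condition (b) of Theorem~\ref{app} holds with $A=4A_0$ at all good points of $\mathcal X$. The extra layers are covered by the second term of the depth bound.

\section{Proofs of the theorems}

\subsection{Proof of Lemma~\ref{scales}}

(a) For $j<m$ we have $\eps_j<p_j$, so $(p_j,2\eps_j)$ is not admissible. This says that $N(2\eps_j)<4N_j$. For $j=m$, minimality of $m$ gives $1\le N(2p_m)<2np_m=2N_m$, which also yields the bounds on $p_m$ and $m$. Further, $N_j\le np_j\le n/4$. Finally, the pairs $(p_j,\eps_{j+1})$ and $(p_{j+1},\eps_j/2)$ are admissible.

(b) Let $T=\eps_i/\eps_j\in\{1,2,4,\dots\}$, so that $N_j/N_i=2^{j-i}/T^2$. If $T\ge2$, then
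\[
4N_j\ge N(2\eps_j)\ge(T/2)^\kappa N(\eps_i)\ge(T/2)^\kappa N_i.
\]
Thus $N_j/N_i\ge T^\kappa/8$, and this also holds for $T=1$. Eliminating $T$ proves the first claim. It follows that $\eps_j^2=p_jN_j/n\le8p_jN_m/n=8p_jp_m$. The last claim follows from $n=N_1/(2\eps_1)^2$ and $(2\eps_1)^{-\kappa}\le N(2\eps_1)\le4N_1$.

(c) If $\dist(p,I_j)\le T\eps_j\le p_j/2$, then $p\in[p_j/2,5p_j/2]$. This happens for at most three indices. If $T\eps_j>p_j/2$, then (b) gives $p_j<32T^2p_m$. \qed

\subsection{Proof of Lemma~\ref{loss}}

(a) The loss is locally Lipschitz and $\Lambda$ is piecewise linear, so $\ell(\cdot,z)$ is Lipschitz. By symmetry it suffices to consider a grid interval $[c,c']\subset I_j$. If $\Lambda(c)=\Lambda(c')$, take $w=0$ and $c(t)=c$.

Otherwise let $a$ lie strictly between $\Lambda(c)$ and $\Lambda(c')$, and choose $\mu\in\partial\phi(a)$ and $\tilde\mu\in\partial\phi(-a)$. Then $p\mu-(1-p)\tilde\mu$ is a subgradient of $G_p$ at $a$. It has weakly opposite signs at $p=c$ and $p=c'$, so it vanishes at some $\hat c\in[c,c']$. In particular, $a$ minimizes $G_{\hat c}$. One of $\mu,\tilde\mu$ is at most $\phi'(0)<0$, so both are negative. The subgradient therefore equals $(|\mu|+|\tilde\mu|)(\hat c-p)$. It is positive at $p=c$ or negative at $p=c'$, which forces $\Lambda(c)<\Lambda(c')$. Taking $a=\Lambda(t)$ gives the derivative formula, with $c(t)=\hat c$ and $w(t)=\Lambda'(t)(|\mu|+|\tilde\mu|)$.

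Next we bound $w$. Since $c'/c\le3/2$ and $(1-c)/(1-c')\le5/4$, the ratio $|\tilde\mu|/|\mu|=\hat c/(1-\hat c)$ varies over the interval by a factor less than $2$. As functions of $a$, $|\mu|$ is nonincreasing and $|\tilde\mu|$ is nondecreasing. Hence each varies by a factor less than $2$, and so does $w$. Let $u(a)=\phi(-a)-\phi(a)$ and
\[
\Delta=\int_c^{c'}w=u(\Lambda(c'))-u(\Lambda(c)).
\]
Then $w\le4\Delta/\eps_j$. Because $G_p(a)=\phi(-a)-pu(a)$ and $\Lambda(c')$ minimizes $G_{c'}$, inequality \eqref{gap} gives
\[
2J(c,\eps_j)\ge G_{c+\eps_j}(\Lambda(c))-G_{c+\eps_j}(\Lambda(c'))\ge(\eps_j/2)\Delta.
\]
Hence $w\le16\Psi_{n,j}/\eps_j^2$.

(b) If $p\in I_j$, we have just seen that $\Lambda(p)$ minimizes $G_{\hat c}$ for some $\hat c\in I_j$ within $\eps_j/2$ of $p$. If $p<p_m$, then $\Lambda(\bar p)$ minimizes $G_{p_m}$ and $|p-p_m|\le\eps_m$. In both cases apply \eqref{gap}. The case $p>1/2$ is symmetric.

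(c) By (a), (b) and \eqref{geom}, the left side is at most
\[
2\Psi_n+\int w\le2\Psi_n+32\Psi_n\sum_{j=1}^m\frac n{N_j}\le\frac{C\Psi_n}{\eps_1^2}.
\]
For $m=1$ the sum has one term and \eqref{geom} is not needed. Finally, $\eps_1^{-2}=4n/N_1\le16n$. \qed

\medskip
If $m=1$, then $\eps_1=1/4$, and part (c) shows that every network in our classes has excess risk at most $C\Psi_n$. The set $\cL_B$ is then nonempty for $B\ge8$. \emph{We therefore assume $m\ge2$ in all proofs of upper bounds.}

\subsection{Proof of Theorem~\ref{est}}

\emph{Step 1: a variance bound in one band.} Fix $j>0$; the case $j<0$ follows by exchanging the labels. Put
\[
K=16\Psi_{n,j}/\eps_j^2,\qquad b=Kp_j=16n\Psi_{n,j}/N_j.
\]
If $K=0$, then $D_j=0$, so assume $K>0$. Condition on $X=x$. Let $\Delta=\dist(\eta,I_j)$, let $\Gamma$ be the interval between $\pi_j\eta$ and $\pi_jg$, and put
\[
W=\int_\Gamma w(t)\,dt\le b,\qquad M=\int_\Gamma w(t)|t-\eta|\,dt\ge\Delta W+\frac{W^2}{2K}.
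\]
The last inequality holds because $|t-\eta|=\Delta+|t-\pi_j\eta|$ on $\Gamma$ and $0\le w\le K$.

On $\Gamma$, the sign of $t-\eta$ is that of $\pi_jg-\pi_j\eta$. Lemma~\ref{loss}(a) therefore gives $\E(D_j\mid x)\ge M-\eps_jW/2$. If $\Delta\ge\eps_j$, then $\eps_jW/2\le M/2$. In every case, $\eps_jW/2\le W^2/(4K)+K\eps_j^2/4$. Thus
\[
\E(D_j\mid x)\ge M/2-4\Psi_{n,j}\mathbf 1\{\Delta<\eps_j\}.
\]
Moreover, $|D_j|\le W$ if $Z=1$, and $|D_j|\le2p_jW$ if $Z=0$. Since $\eta\le\Delta+2p_j$ and $p_j\le1/4$,
\[
\E(D_j^2\mid x)\le(\Delta+3p_j)W^2\le6bM.
\]
With $s_j=4\Psi_{n,j}\PP\{\dist(\eta(X),I_j)<\eps_j\}$, we conclude that
\[
|D_j|\le b,\qquad\E D_j^2\le12b(\E D_j+s_j).
\]
Let $\E_n$ denote the sample mean. By Bernstein's inequality, for fixed $g$ and $u>0$, with probability at least $1-2e^{-u}$,
\begin{equation}\label{bern}
|\E_nD_j(g)-\E D_j(g)|\le\tfrac12\{\E D_j(g)+s_j\}+C\Psi_{n,j}\,u/N_j.
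\end{equation}

\emph{Step 2: uniformity.} The function $\pi_jg$ depends only on $v_0,\dots,v_j$, and it is $1$-Lipschitz in them for the maximum norm. For fixed $L_0,\dots,L_j$, Lemma~\ref{cover} gives an $n^{-3}$-net of these functions with log-cardinality at most
\[
C\sum_{i\le j}L_i(L_i+\log n)\le C\{S_j(L)+\log^3n\}.
\]
Passing to the net changes $D_j$ by at most $Kn^{-3}\le64\Psi_n/n$. Apply \eqref{bern} to each element of the net, with $u$ equal to the log-cardinality plus $\sum_{i\le j}L_i+\log(4m/\delta)$. Since $\sum_{l\ge1}e^{-l}<1$, the total failure probability over all depths and all $2m$ bands is at most $\delta$.

\emph{Step 3: summation.} We have $\dist(\eta,I_{\pm j})\ge\dist(q,I_j)$. By Lemma~\ref{scales}(c), the sum of the $s_j$ over all bands is therefore at most $C\Psi_n$. Sum over the bands, using \eqref{decomp} and \eqref{geom}. With probability at least $1-\delta$, all $g$ in the class satisfy
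\[
|\E_nD(g)-\E D(g)|\le\tfrac12\E D(g)+\mathrm{Rem},
\]
where $\mathrm{Rem}$ has the form of the last two terms in the theorem. The ERM $\Lambda\circ\hat g$ minimizes $\E_nD$. Hence $\E D(\hat g)\le3\E D(g)+4\,\mathrm{Rem}$ for every $g$ in the class, the expectation being over a new observation. Now apply \eqref{sandwich}.

For $L\in\cL_B$, exchanging sums and using \eqref{geom} gives $\sum_jS_j(L)/N_j\le C\sum_iL_i^2/N_i\le CB$. \qed

\subsection{Proof of Theorem~\ref{app}}

By Lemma~\ref{loss}(c), the exceptional set contributes at most $C\Psi_n$. Fix $x$ outside it.

(a) Let $\Gamma$ be the interval between $\bar\eta$ and $g$. Its length is at most $A\eps_j$. By Lemma~\ref{loss}, the conditional excess risk is at most
\[
2\Psi_n+\int_\Gamma w(t)|c(t)-\eta|\,dt.
\]
Since $|\eta-\bar\eta|\le p_m\le\eps_j$, we have $|c(t)-\eta|\le(A+1)\eps_j+\eps_i$ on $\Gamma\cap I_{\pm i}$.

For $i\le j+1$ we have $\eps_i\ge\eps_j/2$, so the integrand is at most $CA\Psi_n/\eps_j$. These bands contribute at most $CA^2\Psi_n$. Bands with $i>j+1$ meet $\Gamma$ only if $A\eps_j\ge p_j/2$. In that case, by \eqref{geom}, they contribute at most
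\[
CA\eps_j\Psi_n\sum_{i>j}\frac n{N_i}\le CA\Psi_n\frac{p_j}{\eps_j}\le CA^2\Psi_n.
\]

(b) If $A\eps_1>1/4$, the claim follows from Lemma~\ref{loss}(c). Assume $A\eps_1\le1/4$, and choose $j$ with $q\vee p_m\in I_j$. The conditions on $v_1,\dots,v_m$ give
\[
(q\vee p_m)-A\eps_j\le\tilde q\le q\vee p_m.
\]
If $\eta\le\frac12-A\eps_1$, then $g=\tilde q$. If $\eta\ge\frac12+A\eps_1$, then $g=1-\tilde q$. In both cases $|g-\bar\eta|\le A\eps_j$. Otherwise $j=1$ and $|g-\frac12|\le\frac12-\tilde q\le2A\eps_1$, so $|g-\eta|\le3A\eps_1$. Apply (a) with $3A$. \qed

\subsection{Proof of Theorem~\ref{main}}

Since $m\ge2$, we have $n/4>N(1/4)\ge4^d$, so $d\le\log n$. Extend $\eta$ to $\R^d$ by composing with the projection onto the cube; this preserves the modulus. Fix a shift satisfying \eqref{good}. We use repeatedly that $\omega(Tr)\le T\omega(r)$ for $T\ge1$.

Let $r_j=r(2\eps_j)$ and $l_j=\lfloor\log_2N(2\eps_j)\rfloor$, so that $2^{l_j}\le4N_j\le n$. As $\lfloor l/d\rfloor\ge(l+1)/d-1$, a cell of level $l_j-i$ has diameter at most $2^i\cdot4r_j$. On such a cell $\eta$ oscillates by at most $2^{i+3}\eps_j$. So Lemma~\ref{tree} applies with $l^*=l_j$ and $e=8\eps_j$. By Theorem~\ref{app}, the branches \eqref{branches} with $A_0=8$ give a network with excess risk at most $C\Psi_n$.

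It remains to check the depth budget. For $j\ge1$, let $\theta_{j,i}$ be the fraction of the volume of the root cell on which $\dist(q,I_j)\le2^{i+3}\eps_j$, and put $\theta_{0,i}=1$. By Lemma~\ref{scales}(c),
\begin{equation}\label{theta}
\sum_{j=0}^m\theta_{j,i}\le C(i+1).
\end{equation}
A cell of level $l_j-i$ that meets $E_j$ lies entirely in the set defining $\theta_{j,i}$. Hence $n_{l_j-i}(E_j)\le4N_j2^{-i}\theta_{j,i}$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_l\sqrt{n_l(E_j)}\Big)^2\le CN_j\sum_{i\ge0}2^{-i/2}\theta_{j,i}.
\]
The second term of the depth bound in Lemma~\ref{tree} is at most $C\log^4n$. By \eqref{theta} and \eqref{geom},
\[
\sum_{j=0}^m\frac{L_j^2}{N_j}\le C\sum_{i\ge0}2^{-i/2}(i+1)+C\frac{\log^8n}{N_1}\le B_0.
\]
All constants are absolute because $\kappa=1$. Theorem~\ref{est} now gives \eqref{mainbound}. Integrating the tail and using $N_1\ge1/4$ gives the bound in expectation. \qed

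\subsection{Proof of Theorem~\ref{lower}}

We use the following form of Assouad's argument \cite[Chapter 2]{Tsy}.

\begin{lemma}\label{assouad}
Let $T\ge2$ be an integer. Suppose that for each $\eps\in(0,1/2]$ there are $K\ge8N(\eps)/T$ disjoint sets $Q_1,\dots,Q_K$ and a marginal giving mass $1/K$ to each, with the following property. For every $p'\in[\eps/T,1-\eps/T]$ and every choice of signs, the model contains a law with this marginal and with $\eta=p'\pm\eps/T$ on the respective sets. Then the minimax expected excess risk is at least $\Psi_n/(4T^2)$.
\end{lemma}

\begin{proof}
Let $(p,\eps)$ be admissible and put $\eps'=\eps/T$. Second differences satisfy
\[
J(p,\eps)=\sum_{|i|<T}(T-|i|)\,J(p+i\eps',\eps').
\]
The weights add up to $T^2$, so some $p'=p+i\eps'$ has $J(p',\eps')\ge J(p,\eps)/T^2$. Also $\min(p',1-p')\ge p/T\ge\eps'$.

Consider two sign vectors that differ only on one set $Q$. The Hellinger affinity of the corresponding laws of one observation is at least
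\[
1-\frac{2\eps'^2}{K\min(p',1-p')}\ge1-\frac{2\eps^2}{KTp}\ge1-\frac1{4n}.
\]
For $n$ observations it is at least $3/4$. The minimum of the two sample laws therefore has mass at least $\frac12(3/4)^2>1/4$.

For any score $a$, the average of the two conditional excess risks at a point of $Q$ is
\[
G_{p'}(a)-\tfrac12\{H(p'-\eps')+H(p'+\eps')\}\ge J(p',\eps').
\]
Under uniformly random signs, each set thus contributes at least $J(p',\eps')/(4K)$ to the expected excess risk. Sum over the sets and take the supremum over $(p,\eps)$.
\end{proof}

The unit ball has volume at most $(2\pi e/d)^{d/2}\le(5/\sqrt d)^d$. A maximal $r(\eps)/5$-separated subset of the cube therefore has $K\ge N(\eps)$ points. Let $Q_i$ be the part of the cube within $r(\eps)/15$ of the $i$th point, and let the marginal be uniform on each $Q_i$.

These sets are at least $r(\eps)/15$ apart, and $\omega(r(\eps)/15)\ge\eps/15$. Given values $\eta_i=p'\pm\eps/30$, define
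\begin{equation}\label{ext}
\eta(x)=1\wedge\min_i\{\eta_i+\omega(\dist(x,Q_i))\}.
\end{equation}
This function equals $\eta_i$ on $Q_i$. It satisfies Assumption~\ref{A2} because $\omega$ is subadditive. Apply Lemma~\ref{assouad} with $T=30$. \qed

\subsection{Proof of Theorem~\ref{tube}}

The function $r^sV(r)$ is nonincreasing. So \eqref{tubeprofile} is a profile, with $\kappa=1$ in (a) and $\kappa=\min(1,s/\alpha)$ in (b).

Let $\nu$ be the convolution of $\nu_\cM$ with the uniform law on $\Ball(0,2\rho)$, with $\nu=\nu_\cM$ if $\rho=0$. We claim that
\begin{equation}\label{mass}
\nu(\Ball(x,4r))\ge1/V(r)\qquad\text{for }x\in\cM_\rho,\ 0<r\le\bar r.
\end{equation}
Choose $y\in\cM$ within $\rho$ of $x$. If $r\ge\rho$, then $\Ball(y',2\rho)\subset\Ball(x,4r)$ for all $y'\in\Ball(y,r)$, which gives the claim. If $r<\rho$ and $y'\in\Ball(y,\rho)$, then $x\in\Ball(y',2\rho)$. Shrinking this ball towards $x$ by the factor $r/\rho$ shows that a fraction at least $(r/\rho)^d$ of it lies in $\Ball(x,4r)$. The mass is then at least $(\rho/\bar r)^s(r/\rho)^d=1/V(r)$.

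\medskip
(a) Extend $\eta$ as before, and let $r_j=r(2\eps_j)$. Let $k_j$ be the largest integer $k'\ge0$ with $2^{1-k'}\ge dr_j$, or $0$ if there is none. Since $1/r_j\le V(r_j)\le n$, we have $k_j\le k$. A cell of level $dk_j-i$ has diameter at most $2^i\cdot2d^{3/2}r_j$. So Lemma~\ref{tree} applies with $l^*=dk_j$ and $e=A_0\eps_j$, where $A_0=4d^{3/2}$.

To count cells, now let $\theta_{j,i}=\nu\{\dist(q,I_j)\le2^{i+3}\eps_j\}$ and $\theta_{0,i}=1$. Then \eqref{theta} still holds. Fix $0\le i<k_j$ and put $r=2^ir_j$. The cells of level $d(k_j-i)$ are cubes of a dyadic side $h$ with $dr\le h\le1$.

Take a maximal subset of $E_j$ with mutual distances greater than $8r$. The balls of radius $4r$ about its points are disjoint and lie in the set defining $\theta_{j,i}$. By \eqref{mass}, the number of points is at most $V(r)\theta_{j,i}\le4N_j2^{-i}\theta_{j,i}$. The balls of radius $8r$ about these points cover $E_j$. Under a uniform shift, each meets on average at most $(1+16r/h)^d\le\exp(16)$ cubes. Therefore
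\[
\E_\xi\,n_{d(k_j-i)}(E_j)\le CN_j2^{-i}\theta_{j,i}.
\]
Using $n_l\le n_{d\lceil l/d\rceil}$, the Cauchy--Schwarz inequality and \eqref{theta}, we obtain
\[
\E_\xi\sum_{j=0}^m\frac1{N_j}\Big(\sum_{l=1}^{dk_j}\sqrt{n_l(E_j)}\Big)^2\le Cd^2\sum_{i\ge0}2^{-i/2}\sum_{j=0}^m\theta_{j,i}\le Cd^2.
\]
By Markov's inequality, some shift satisfies \eqref{good} and makes this sum at most $Cd^2$. The second term of the depth bound is at most $Cd^2\log^3n$. By \eqref{geom}, the branches \eqref{branches} then satisfy $\sum_jL_j^2/N_j\le B_0d^4$. Their excess risk is at most $Cd^3\Psi_n$ by Theorem~\ref{app}. Apply Theorem~\ref{est}.

\medskip
(b) Constants may now depend on $d,s,\alpha,\lambda$. Use the H\"older extension of $\eta$, define $r_j$ and $k_j$ as in (a), and fix a shift satisfying \eqref{good}. Take $E=\cM_\rho$ for every branch. For any shift, each ball of radius $8r$ above meets at most $18^d$ cubes. The same count, with $\theta_{j,i}$ replaced by $1$, gives $\sum_{l\le dk_j}\sqrt{n_l(E)}\le C\sqrt{N_j}$.

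We replace the labels in Lemma~\ref{tree} by polynomials. Put $e_l=2^{-l\alpha/d}$. On a cell $Q$ of level $l$, the function $\eta$ is within $Ce_l$ of a Taylor polynomial $T_Q$ of degree at most $\lceil\alpha\rceil-1$. Let $u_Q(x)\in[0,1]^d$ be the affine coordinates of $Q$. Define polynomials $\tilde T_Q$ recursively, using the zero polynomial as the parent of the root. Expand $T_Q-\tilde T_{\mathrm{parent}}$ in monomials of $u_Q$, round each coefficient to a multiple of $e_l$, and add the result to $\tilde T_{\mathrm{parent}}$.

On $Q$, the error $|\tilde T_Q-T_Q|$ is at most $e_l$ times the number of monomials, whatever happened at earlier levels. It follows that $|T_Q-\tilde T_{\mathrm{parent}}|\le Ce_l$ on $Q$. By equivalence of norms on polynomials of bounded degree, the rounded coefficients are $e_l$ times integers bounded by $C$.

The program of Lemma~\ref{tree} reads these integers from tables as it descends the tree. The coordinates $u_Q(x)$ are the remainders $y$ of the digit extraction. By the construction in \cite[Propositions 2 and 3]{Y17}, a ReLU network of fixed width, bounded weights and depth $O(\log(1/\zeta))$ computes the product of two numbers in $[0,1]$ to accuracy $\zeta$. So each monomial can be computed to accuracy $1/n$, and clipped to $[0,1]$, in $O(\log^2n)$ layers, including the extraction of its arguments. A bounded integer is a fixed affine combination of boundedly many bits, and the product of a bit $\beta$ with $y\in[0,1]$ is $\sigma(y+\beta-1)$.

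Accumulating the terms up to level $dk_j$ gives $\tilde\eta_j$ with
\[
|\tilde\eta_j-\eta|\le C2^{-k_j\alpha}+C/n\le C\eps_j
\]
at the good points of $\cM_\rho$. The depth is at most $C(\sqrt{N_j}+\log^3n)\le B_0\sqrt{N_j}$. Define the branches by \eqref{branches} with $\chi_j=1$ and $A_0=C$. By Lemma~\ref{scales}(b), $S_j(L)\le CN_j$. Theorems~\ref{est} and~\ref{app} give the claim.

\medskip
(c) Let $r=r(\eps)$. We first find $K\ge cN(\eps)$ points of $\cM_\rho$ that are $r$-separated. By regularity, a maximal $r$-separated subset of $\cM$ has at least $r^{-s}/C_\cM$ points, which suffices if $r\ge\rho$.

If $r<\rho$, take a maximal $3\rho$-separated subset of $\cM$. It has at least $(3\rho)^{-s}/C_\cM$ points $y$. Each set $\Ball(y,\rho)\cap[0,1]^d$ has volume at least $(\rho/\sqrt d)^d$, so it contains at least $c(\rho/r)^d$ points that are $r$-separated. Points from different balls are at least $\rho>r$ apart.

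Apply Lemma~\ref{assouad} to these singletons $Q_i=\{x_i\}$, with $T$ a large constant. In model (a), use the extension \eqref{ext}. In model (b), take
\[
\eta(x)=p'+\frac\eps T\sum_i\pm\psi\Big(\frac{x-x_i}r\Big),
\]
where $\psi$ is smooth, takes values in $[0,1]$, satisfies $\psi(0)=1$ and is supported in $\Ball(0,1/3)$. Since $\eps=r^\alpha$ and $r\le1$, this function is $(\alpha,\lambda)$-H\"older once $T$ is large enough. \qed

\subsection{Proofs for the examples}

The pairs $(1/2,a_n/2)$ and $(b_n/2,b_n/2)$ are admissible. Every admissible pair satisfies
\[
\eps\le a_n,\qquad\eps^2/p\le\min\{\eps,N(\eps)/n\}\le b_n.
\]
Also $a_n^2\le b_n$, because $na_n^2\le N(a_n)\le N(a_n^2)$.

For least squares $J=4\eps^2$, and for the hinge loss $J=2(p+\eps-\frac12)_+$. This gives the first two rows of Table~\ref{tab}.

Suppose next that $H$ is twice continuously differentiable on $(0,1)$ and $-H''(p)\asymp p^{-\gamma}$ on $(0,1/2]$, with $\gamma<2$. Then
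\[
J(p,\eps)=\frac12\int(\eps-|t-p|)_+|H''(t)|\,dt\asymp\eps^2p^{-\gamma}.
\]
The range $|t-p|\le\eps/2$ gives the lower bound. The upper bound is immediate for $\eps\le p/2$. For $\eps>p/2$, bound the kernel by $\min(t,1-t)$, so that the integral is at most $C\int_0^{2p}t^{1-\gamma}dt$.

For $1\le\gamma<2$ and admissible pairs,
\[
\eps^2p^{-\gamma}=(\eps^2/p)^{2-\gamma}(\eps/p)^{2\gamma-2}\le b_n^{2-\gamma},
\]
and $(b_n/2,b_n/2)$ attains this order. The logistic loss has $\gamma=1$ and the exponential loss has $\gamma=3/2$. For distance weighted discrimination, $H$ is the average of the functions $H$ of the hinge and exponential losses. Hence $\Psi_n\asymp a_n\vee b_n^{1/2}=b_n^{1/2}$.

For $\phi(a)=(1-a)_+^k$, put $\vartheta=1/(k-1)$. Direct minimization gives $H(p)=2^k\{p^{-\vartheta}+(1-p)^{-\vartheta}\}^{-1/\vartheta}$, and
\[
-H''(p)=2^k(1+\vartheta)\{p(1-p)\}^{\vartheta-1}\{p^\vartheta+(1-p)^\vartheta\}^{-2-1/\vartheta}.
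\]
So $\gamma=1-\vartheta$. For a H\"older modulus on the cube, the largest admissible $\eps$ equals $p$ when $p\le b_n$, and is a constant times a power of $p$ when $p\ge b_n$. The supremum of $\eps^2p^{-\gamma}$ is therefore attained at $p=b_n\wedge\frac12$ or at $p=\frac12$. Thus $\Psi_n\asymp a_n^2\vee b_n^{k/(k-1)}$.

We now bound the sum in Theorem~\ref{tube}(b). For the logistic and exponential losses, $\Psi_{n,j}\asymp N_jp_j^{1-\gamma}/n$. This grows geometrically by Lemma~\ref{scales}(b), so the sum is $O(\Psi_{n,m})$. For the hinge loss, $\Psi_{n,j}=0$ when $j\ge2$. Distance weighted discrimination follows by averaging. For least squares, $\eps^{d/\alpha}N(\eps)$ is nondecreasing, so
\[
n\eps_j^2\le p_j(2\eps_1/\eps_j)^{d/\alpha}N(2\eps_1)\le16p_j(2\eps_1/\eps_j)^{d/\alpha}n\eps_1^2.
\]
Hence $\eps_j\le C\eps_1p_j^{\alpha/(2\alpha+d)}$, and $\sum_j\eps_j^2\le C\eps_1^2$.

Finally, we prove Remark~\ref{single}. Its class is the subset of $\cF(\{(L,1,\dots,1)\})$ on which $v_1=\dots=v_m=0$. Apply Lemma~\ref{tree} with $E=[0,1]^d$, $l^*=l_m$ and $e=8\eps_m$, as in the proof of Theorem~\ref{main}. This gives $v\in\cC(L)$ within $16\eps_m$ of $\eta$ at all good points. By Theorems~\ref{est} and~\ref{app}(a), the expected excess risk is at most
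\[
C\Psi_n+CN_m\sum_j\frac{\Psi_{n,j}}{N_j}\le C\Psi_n+Cp_m\sum_jp_j^{1-\gamma}.
\]
Since $p_m\le b_n$, this is $O(b_n^{1/2})$ for $\gamma=3/2$ and $O(b_n\log n)$ for $\gamma=1$. \qed

\end{document}
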